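\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\newtheorem*{known}{Theorem}

\newcommand{\opt}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Truthful One-sided Matching with Nearly Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the expected social welfare of truthful mechanisms in one-sided matching when every value is either $0$ or lies in $[1-\delta,1]$. For $\delta=0$ a truthful mechanism can be optimal, and we ask how much of this survives for $\delta>0$. If agents may be left unmatched, the loss is $\Theta(\sqrt\delta)$: we give a symmetric mechanism that is truthful in expectation and obtains a $1-\sqrt{2\delta}$ fraction of the optimum for every number $n$ of agents, and no mechanism that is truthful in expectation guarantees more than $1-\sqrt{\delta/8}+\delta$ in large markets. If the matching must be perfect, no such mechanism guarantees more than $3/4+O(\delta)$. However, if every agent has value $0$ for at least a $\gamma$ fraction of the items and $n\ge1/\delta$, then $1-9\sqrt{\delta/\gamma}$ is achievable with perfect matchings, and in large markets the loss vanishes as $\delta\to0$ exactly when $\delta/\gamma\to0$. Finally, we compute the exact ratio of a variant of Random Serial Dictatorship. It is optimal among universally truthful mechanisms for all $0<\delta<1$, and among mechanisms that are truthful in expectation for $0.474\le\delta<1$.
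\end{abstract}

\section{Introduction}

In one-sided matching, $n$ indivisible items are allocated without money to $n$ agents, each of whom can use one item and has private values for the items. Adamczyk, Sankowski and Zhang~\cite{ASZ} examined the social welfare of truthful mechanisms in two domains. With {\em dichotomous preferences}, where all values are $0$ or $1$, a truthful and symmetric mechanism can attain the optimal welfare $\nu(\opt)$. With {\em normalized preferences}, where values range over $[0,1]$, they showed that no truthful mechanism can guarantee more than $\nu(\opt)^2/n$.

We ask what happens between the two domains. Call preferences {\em $\delta$-dichotomous} if every value belongs to $\{0\}\cup[1-\delta,1]$. Then $\delta=0$ gives the first domain and $\delta=1$ gives the second. Small $\delta$ is the most interesting case, since a worker who accepts three shifts will usually like one of them a little better. {\em Can a truthful mechanism be almost optimal when preferences are almost dichotomous, however large the market is?}

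Rounding the values does not work. Suppose that one agent has values $(1,0)$ and the other has values $(1,1-\delta)$. The maximum matching gives the second agent the second item. If he hides this item, the two reports become identical, and the mechanism may give him the first. This lie can be discouraged by making it risky, but then the risk has to grow along a chain of agents, each of whom slightly prefers the item of the previous one. On a chain of length $L$ this costs about $L\delta$ per agent, whereas breaking the chain costs $1/L$ per agent. Our main result says that the balance between these two costs is the right answer in general.

\begin{result}
If agents may be left unmatched, there is a symmetric mechanism for $\delta$-dichotomous preferences that is truthful in expectation and has expected welfare at least $(1-\sqrt{2\delta})\,\nu(\opt)$. No mechanism that is truthful in expectation has ratio above $1-\sqrt{\delta/8}+\delta$ in large markets.
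\end{result}

In the mechanism, agents buy priority for items and pay with the probability of receiving them. In the model of~\cite{ASZ} every agent must receive an item, so a payment can only take the form of an unwanted item. This turns out to matter. Call an agent {\em $\gamma$-selective} if he has value $0$ for at least $\gamma n$ items.

\begin{result}
Suppose that the matching must be perfect. For $0<\delta<1$, no mechanism that is truthful in expectation has ratio above $\frac{3-\delta}{4-2\delta}$ in large markets. If all agents are $\gamma$-selective, $0<\gamma\le\frac12$, and $n\ge1/\delta$, then such a mechanism achieves ratio $1-9\sqrt{\delta/\gamma}$. As $\delta\to0$, the best ratio in large markets of $\gamma$-selective agents tends to $1$ if and only if $\delta/\gamma\to0$.
\end{result}

For large $\delta$ we find the best ratio exactly. Let RSD* be the variant of Random Serial Dictatorship (RSD) from~\cite{ASZ} in which an agent who wants none of the remaining items waits until the end. Let $r(\delta)$ be the solution in $(0,1)$ of
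\begin{equation}\label{eq:r}
r+\delta e^{-r}=1-\frac{1-\delta}{e}.
\end{equation}

\begin{result}
For $0<\delta<1$, the worst-case ratio of RSD* is exactly $\min\{1-\delta,r(\delta)\}$, and no universally truthful mechanism does better. For $\delta\ge0.474$ this equals $1-\delta$, and no mechanism that is truthful in expectation does better.
\end{result}

In particular, Results 1 and 2 cannot be obtained with universally truthful mechanisms.

\subsection{Related work}

Truthful, symmetric and optimal mechanisms for dichotomous preferences go back to Bogomolnaia and Moulin~\cite{BM04}. The closest work to ours is by Babaioff, Ezra and Feige~\cite{BEF}, who introduced the same perturbation of dichotomous values, up to scaling. For additive agents they gave a nearly optimal mechanism that is truthful in expectation, provided the perturbation is below $1/(nm^3)$, where $m$ is the number of items. They require welfare guarantees to hold for every outcome of the coin tosses, and for unit-demand agents they found a barrier at $1/2$. We consider expected welfare, and $\delta$ need not shrink with $n$.

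Krysta et al.~\cite{KMRZ} considered agents who rank their acceptable items. They showed that RSD matches a $1-1/e$ fraction of the largest possible number of agents, and that no universally truthful Pareto optimal mechanism exceeds $13/18$. They also showed that $1-1/e$ is tight for a class of nonbossy mechanisms. Bogomolnaia and Moulin~\cite{BM15} proved that $1-1/e$ is tight for envy-free mechanisms. In our setting the result of~\cite{KMRZ} gives ratio $(1-\delta)(1-1/e)$, which is the best earlier guarantee we know of for small $\delta>0$ and unbounded $n$.

Our mechanisms combine several known ideas. Running deferred acceptance with promotions in order to enlarge the matching is due to Kir\'aly~\cite{Kir}, and Kavitha~\cite{Kav} showed that $L$ levels give an $L/(L+1)$ fraction of the maximum size. Replacing payments by waste is known as money burning~\cite{HR}, and Cole, Gkatzelis and Goel~\cite{CGG} used prices that are paid in fractions of an item. Abebe et al.~\cite{ACGH} kept the matching perfect by sampling agents and using a random item as the penalty. Their benchmark is the Nash bargaining solution, and their reduction loses at least a constant factor. Our analysis of RSD* follows the primal-dual method of Devanur, Jain and Kleinberg~\cite{DJK}, which was also used in~\cite{KMRZ}. Our hardness proofs draw types independently, which links truthfulness to envy-freeness, in the spirit of Azevedo and Budish~\cite{AB}. Two of them use the triangular graph familiar from~\cite{KVV,BM15}.

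\section{Preliminaries}

\paragraph{The model}
There is a set $A$ of $n$ agents and a set $I$ of $n$ items. Throughout, $0<\delta<1$ and $\lambda=1-\delta$. Agent $a$ has a value $v_a(i)\in\{0\}\cup[\lambda,1]$ for item $i$, and he {\em likes} $i$ if $v_a(i)>0$. Being unmatched is worth $0$. The welfare $\nu(\cdot)$ of a matching is the sum of the agents' values, and $\opt$ is a matching of maximum welfare.

A mechanism maps reported $\delta$-dichotomous values to a random matching, which may be partial. The mechanism is {\em perfect} if it always matches every agent. It is {\em truthful in expectation} if, whatever the others report, no agent can raise his expected value by lying. It is {\em universally truthful} if this holds for every outcome of its coin tosses. It is {\em symmetric} if agents with equal reports receive equal distributions over items.

A mechanism has {\em ratio} $\rho$ if its expected welfare under truthful reports is at least $\rho\,\nu(\opt)$ on every instance. It has ratio $\rho$ {\em in large markets} if this holds for all sufficiently large $n$. All our hardness results apply to this weaker requirement, and none of them assumes symmetry.

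\paragraph{Deferred acceptance with levels}
Fix an ordering $\sigma$ of the agents and a finite set of levels $0,1,2,\ldots$. An {\em offer} is a pair $(i,\ell)$ of an item and a level. Each agent submits an ordered list of distinct offers. An item prefers proposals of higher level and breaks ties by $\sigma$. While some agent is not held by an item and has not exhausted his list, he proposes the next offer on it. The item holds the best proposal it has received so far and rejects the others. At the end every agent is either {\em held} at one offer or {\em free}.

This is the agent-proposing algorithm for matching with contracts. Each item chooses a single contract by a strict order, so the substitutes condition and the law of aggregate demand hold, and we may use the following result.

\begin{known}[Hatfield and Milgrom~\cite{HM}]
The outcome is the agent-optimal stable allocation, so it does not depend on the order of proposals. Fix $\sigma$ and the lists of all agents but one. If that agent submits a list $P$, his outcome is at least as good according to $P$ as his outcome under any other list. Here being free ranks below all offers on $P$ and above all other offers.
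\end{known}

Let $\ell(i)$ be the level of the proposal that item $i$ holds at the end, and let $\ell(i)=-1$ if $i$ received no proposal. The level held by an item never decreases, which gives the following.

\begin{fact}\label{fact:level}
Suppose that $(i,\ell)$ is on the list of agent $a$, and that $a$ ends up free or held at a later offer of his list. Then $\ell(i)\ge\ell$.
\end{fact}

\paragraph{Random instances}
All our hard instances have one form. Let $T$ be a finite set, let $(p_t)_{t\in T}$ be positive rationals with sum $1$, and let $v_t\in(\{0\}\cup[\lambda,1])^T$ for $t\in T$. For $n$ such that all $p_tn$ are integers, split the items into classes $(C_k)_{k\in T}$ with $|C_k|=p_kn$. Each agent independently receives type $t$ with probability $p_t$, and then has value $v_t(k)$ for every item of $C_k$.

\begin{lem}\label{lem:types}
Suppose that a mechanism is truthful in expectation and has ratio $\rho\ge0$ on these instances for all large $n$. Then there are numbers $x_{t,k}\ge0$ such that, with $u_t=\sum_kv_t(k)x_{t,k}$,
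\begin{enumerate}
\item[(a)] $\sum_kx_{t,k}\le1$ for all $t$, with equality if the mechanism is perfect;
\item[(b)] $\sum_tp_tx_{t,k}\le p_k$ for all $k$;
\item[(c)] $u_t\ge\sum_kv_t(k)x_{t',k}$ for all $t,t'$;
\item[(d)] $\sum_tp_tu_t\ge\rho\sum_tp_tv_t(t)$.
\end{enumerate}
If the mechanism is universally truthful, then in addition
\begin{enumerate}
\item[(e)] $\sum_{k:\,v_t(k)\ge z}x_{t,k}\ge\sum_{k:\,v_t(k)\ge z}x_{t',k}$ for all $t,t'$ and all $z>0$.
\end{enumerate}
\end{lem}

\begin{proof}
For a given $n$, let $x_{t,k}$ be the probability that agent $a$ receives an item of $C_k$ given that his type is $t$, averaged over $a\in A$. Then (a) and (b) express feasibility. The types of the other agents are independent of the type of $a$. Hence averaging the truthfulness inequality over these types and over $a$ gives (c). Under universal truthfulness, whenever a lie yields value at least $z$, so does the truth, and the same averaging gives (e).

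The expected welfare of the mechanism is $n\sum_tp_tu_t$. Let $N_t$ be the number of agents of type $t$. Its variance is at most $n$, so $\E[\min\{N_t,p_tn\}]\ge p_tn-\sqrt n$. Matching type $t$ to class $C_t$ shows that $\E[\nu(\opt)]\ge n\sum_tp_tv_t(t)-|T|\sqrt n$. So (d) holds up to an error that vanishes as $n\to\infty$, and any limit point of the matrices $x$ has all the stated properties.
\end{proof}

\section{Nearly dichotomous preferences and partial matchings}\label{sec:partial}

Mechanism LEVELS lets a rejected agent try again with higher priority. Each promotion multiplies his chance of keeping the item by $\lambda$. This is just enough to make him try all the items he likes before he asks for a promotion. The mechanism uses only each agent's ranking of the items he likes, and it makes at most $n^2L$ proposals.

\begin{algorithm}[ht]
Let $L=\lfloor\sqrt{2/\delta}\rfloor$, and let $\sigma$ be a uniformly random ordering of the agents\;
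For each agent, list the offers $(i,\ell)$ such that he reports liking $i$ and $0\le\ell\le L-1$, sorted by increasing level, then by decreasing reported value, then by item index\;
Run deferred acceptance with levels\;
An agent held at $(i,\ell)$ receives $i$ with probability $\lambda^\ell$ and nothing otherwise; free agents receive nothing\;
\caption{LEVELS$(A,I,\delta)$}
\end{algorithm}

\begin{thm}\label{thm:levels}
For $\delta$-dichotomous preferences, LEVELS is symmetric, is truthful in expectation, and returns a possibly partial matching of expected welfare at least $(1-\sqrt{2\delta})\,\nu(\opt)$.
\end{thm}

\begin{proof}
Symmetry holds because $\sigma$ is uniform. We prove the other claims for every fixed $\sigma$.

Offer $(i,\ell)$ is worth $\lambda^\ell v_a(i)$ to agent $a$. If he likes $i$, this lies in $[\lambda^{\ell+1},\lambda^\ell]$. Hence the worth of offers is positive and nonincreasing along his truthful list. Being free, and every offer outside this list, is worth $0$. A lie can only change his list, so by the theorem of Hatfield and Milgrom it does not help him.

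To bound the welfare, put
\[
c=\min\Big\{\lambda^L,\ \frac1{L+1}\sum_{k=1}^L\lambda^k\Big\},\qquad
\pi_\ell=\min\Big\{c,\ \sum_{k=1}^{\ell+1}(\lambda^k-c)\Big\}\quad(-1\le\ell\le L-1).
\]
By the choice of $c$, all terms $\lambda^k-c$ with $k\le L$ are nonnegative and their sum is at least $c$. Thus $0=\pi_{-1}\le\pi_0\le\dots\le\pi_{L-1}=c$, and $\pi_\ell-\pi_{\ell-1}\le\lambda^{\ell+1}-c$.

An agent held at level $\ell$ has expected value at least $\lambda^{\ell+1}$. We credit $\pi_\ell$ to his item and $\lambda^{\ell+1}-\pi_\ell\ge0$ to him. Free agents and items that hold nobody get no credit. So item $i$ has credit $\pi_{\ell(i)}$, and the expected welfare is at least the total credit.

Consider any agent $a$ and any item $i$ that he likes. If $a$ is free, then $\ell(i)=L-1$ by Fact~\ref{fact:level}, and $i$ has credit $c$. If $a$ is held at level $\ell$, then $\ell(i)\ge\ell-1$; this is trivial for $\ell=0$ and follows from Fact~\ref{fact:level} otherwise. Then $a$ and $i$ together have credit at least $\lambda^{\ell+1}-\pi_\ell+\pi_{\ell-1}\ge c$. The matching $\opt$ has at least $\nu(\opt)$ pairs of positive value, so the total credit is at least $c\,\nu(\opt)$.

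Finally, $\lambda^k\ge1-k\delta$ and $L\le\sqrt{2/\delta}<L+1$ give
\[
c\ge\min\Big\{1-L\delta,\ 1-\frac1{L+1}-\frac{L\delta}2\Big\}\ge1-\sqrt{2\delta}.\qedhere
\]
\end{proof}

The square root cannot be avoided. As $\delta\to0$, the next bound matches the loss in Theorem~\ref{thm:levels} up to a factor of $4$.

\begin{thm}\label{thm:sqrt}
For $\delta$-dichotomous preferences, no mechanism that is truthful in expectation has ratio above $1-\sqrt{\delta/8}+\delta$ in large markets. This holds even if partial matchings are allowed and all agents are $\frac12$-selective.
\end{thm}

\begin{proof}
We may assume $\delta\le1/8$, since otherwise the bound exceeds $1$. Let $y=\sqrt{2/\delta}$ and $L=\lceil y\rceil+1$. Then $y+1\le L\le y+2$, and hence
\begin{equation}\label{eq:L}
\binom L2\delta\ge1,\qquad L\delta\le\sqrt{2\delta}+2\delta\le1,\qquad \frac1L\ge\frac1y-\frac2{y^2}=\sqrt{\delta/2}-\delta.
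\end{equation}
Apply Lemma~\ref{lem:types} with $T=\{0,1,\ldots,L\}$, $p_0=\frac12$ and $p_1=\dots=p_L=\frac1{2L}$. Type $0$ likes nothing, and for $t\ge1$ we set
\[
v_t(k)=\begin{cases}1&\mbox{if }1\le k<t,\\ \lambda&\mbox{if }k=t,\\ 0&\mbox{otherwise.}\end{cases}
\]
Nobody likes $C_0$, so all agents are $\frac12$-selective. For $t\ge1$ let $m_t=\sum_{k=1}^tx_{t,k}\le1$, so that $u_t=m_t-\delta x_{t,t}$. Let $D=\sum_{t=1}^L(1-m_t)$.

In the sum $m_1+\dots+m_t$, each of the classes $1,\ldots,t-1$ contributes at most $1$ by (b), and class $t$ contributes $x_{t,t}$. The sum is at least $t-D$. Therefore
\begin{equation}\label{eq:diag}
x_{t,t}\ge1-D\qquad(1\le t\le L).
\end{equation}
For $t\ge2$, condition (c) with $t'=t-1$ gives $u_t\ge m_{t-1}$, so $m_t-m_{t-1}\ge\delta(1-D)$. It follows that $1-m_t\ge m_L-m_t\ge(L-t)\delta(1-D)$. Summing over $t$ yields $D\ge\binom L2\delta(1-D)$, and by~\eqref{eq:L} this forces $D\ge\frac12$.

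By (d) and~\eqref{eq:diag},
\[
\rho L\lambda\le\sum_{t=1}^Lu_t\le L-D-L\delta(1-D)=L\lambda-D(1-L\delta).
\]
Using $\lambda\le1$, $D\ge\frac12$ and~\eqref{eq:L}, we conclude that $\rho\le1-\frac12\big(\frac1L-\delta\big)\le1-\sqrt{\delta/8}+\delta$.
\end{proof}

\section{Nearly dichotomous preferences and perfect matchings}\label{sec:perfect}

We cannot simply complete the matching of LEVELS, because an agent who paid by losing his item might get it back. Instead we set aside a small random {\em reserve} of items, and an agent pays by receiving a random reserve item. Equally many random agents are made {\em passive}. Their reports are ignored, and they take whatever is left.

Fix $0<\gamma\le\frac12$, assume that $\delta/\gamma<1/81$ and $n\ge1/\delta$, and let
\[
h=2\delta/\gamma,\qquad L=\lfloor1/\sqrt h\rfloor,\qquad s=\lceil n\sqrt h\,\rceil.
\]
Then $Lh\le\sqrt h<\frac16$ and $s/n\le\sqrt h+\delta<1$. Given a reserve $Z$ of $s$ items, let $\bar v_a=\frac1s\sum_{j\in Z}v_a(j)$. For $0\le\ell\le L$, the {\em worth} of offer $(i,\ell)$ to agent $a$ is now
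\[
W_a(i,\ell)=(1-\ell h)\,v_a(i)+\ell h\,\bar v_a.
\]

\begin{algorithm}[ht]
Choose independently and uniformly a set $Z$ of $s$ items, a set of $s$ passive agents, and an ordering $\sigma$ of $A$; call the other agents active\;
For each active agent, list the offers $(i,\ell)$ such that $i\notin Z$, he reports liking $i$, and $0\le\ell\le L$, sorted by decreasing reported worth, then by increasing level, then by item index\;
Run deferred acceptance with levels on the active agents and $I\setminus Z$; the final offer of a held agent is the offer at which he is held\;
Pair the free active agents uniformly at random with the items of $I\setminus Z$ that hold nobody; the final offer of an agent paired with $j$ is $(j,L)$\;
Draw a set $B$ of at most $s$ active agents, which contains each agent with probability $\ell h$, where $\ell$ is the level of his final offer\;
Map $B$ into $Z$ by a uniformly random injection, and give every other active agent the item of his final offer\;
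Give the remaining $s$ items to the passive agents uniformly at random\;
\caption{RESERVE$(A,I,\delta,\gamma)$}
\end{algorithm}

The set $B$ can be drawn as follows. The required probabilities sum to at most $nLh\le s$. Place disjoint half-open intervals of these lengths in $[0,s)$, draw $U$ uniformly from $[0,1)$, and select the agents whose intervals contain one of $U,U+1,\ldots,U+s-1$.

\begin{thm}\label{thm:reserve}
Let $0<\gamma\le\frac12$ and $n\ge1/\delta$. There is a perfect and symmetric mechanism that is truthful in expectation for all $\delta$-dichotomous preferences, and whose expected welfare is at least $\big(1-9\sqrt{\delta/\gamma}\big)\nu(\opt)$ whenever all agents are $\gamma$-selective.
\end{thm}

\begin{proof}
If $\delta/\gamma\ge1/81$, a uniformly random perfect matching suffices. Otherwise we use RESERVE, which is perfect by construction. An active agent with final offer $(i,\ell)$ receives $i$ with probability $1-\ell h$ and a uniform item of $Z$ otherwise, so his expected value is $W_a(i,\ell)$. The passive agents share the remainder equally. Since the choices in lines 1 and 4 are uniform, the mechanism is symmetric.

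{\em Truthfulness.} Fix the choices of line 1 and the reports of all agents except $a$. If $a$ is passive, his report is not used, so let him be active. Call an offer {\em attainable} if there is a list, not necessarily of the form in line 2, with which $a$ ends up held at that offer.

We claim that the final offer of $a$ is attainable whatever he reports. This is clear if he is held. Suppose that he is free and is paired with $j$. Item $j$ received no proposal, so $(j,L)$ is not on his list. Append it to the list. We may repeat the old sequence of proposals and then let $a$ propose $(j,L)$. He is then held at this offer and the algorithm stops, which proves the claim.

An offer of an item that $a$ does not like is worth at most $Lh\,\bar v_a<\frac16$. An offer of an item that he likes is worth at least $(1-Lh)\lambda>\frac16$. Let $a$ report truthfully. If some offer of a liked item is attainable, then by the theorem of Hatfield and Milgrom he is held at one of the greatest worth, and no attainable offer is better. Otherwise he is free, and his final offer is worth at least $Lh\,\bar v_a$. Again no attainable offer is better. By the claim, lying does not help.

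{\em Welfare.} Call agent $a$ {\em regular} if he has value $0$ for at least $\gamma s/2$ items of $Z$. The number of such items is hypergeometric, with mean $\mu\ge\gamma s$ and variance at most $\mu$. By Chebyshev's inequality and $s\ge\sqrt h/\delta$, agent $a$ fails to be regular with probability at most
\[
\frac4\mu\le\frac4{\gamma s}\le\frac{4\delta}{\gamma\sqrt h}=2\sqrt h.
\]
If $a$ is regular, then $h(1-\bar v_a)\ge h\gamma/2=\delta$. So for items $i,j\notin Z$ that he likes and for $0\le\ell<L$,
\[
W_a(i,\ell)-W_a(j,\ell+1)\ge(1-\ell h)\lambda-(1-\ell h-h)-h\bar v_a\ge-\delta+h(1-\bar v_a)\ge0.
\]
Ties are broken in favor of the lower level, so $(i,\ell)$ precedes $(j,\ell+1)$ on his list.

Call a pair $(a,i)$ of $\opt$ {\em good} if $a$ likes $i$, $a$ is active and regular, and $i\notin Z$. For each agent held at level $\ell$, credit $\frac{\ell+1}{L+2}$ to his item and $1-\frac{\ell+1}{L+2}$ to him. Consider a good pair $(a,i)$. By Fact~\ref{fact:level}, either $a$ is free and $\ell(i)=L$, or $a$ is held at some level $\ell$ and $\ell(i)\ge\ell-1$. In both cases the pair has credit at least $1-\frac1{L+2}\ge1-\sqrt h$. Hence the number of held agents is at least $1-\sqrt h$ times the number of good pairs.

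A pair of $\opt$ of positive value fails to be good with probability at most $2s/n+2\sqrt h\le4\sqrt h+2\delta$, and there are at least $\nu(\opt)$ such pairs. Every held agent has expected value at least $(1-\sqrt h)(1-\delta)$. Therefore the ratio is at least
\[
(1-\sqrt h)^2(1-\delta)(1-4\sqrt h-2\delta)\ge1-6\sqrt h-3\delta\ge1-9\sqrt{\delta/\gamma}.
\]
The last step uses $6\sqrt2<8.5$ and $3\delta\le3\delta/\gamma\le\frac13\sqrt{\delta/\gamma}$.
\end{proof}

The assumption that $\gamma$ is much larger than $\delta$ is necessary. Otherwise there are agents whom no penalty deters from imitating others, unless the penalty is large.

\begin{thm}\label{thm:perfect}
Let $0<\gamma\le\frac14$. Suppose that a perfect mechanism is truthful in expectation and has ratio $\rho$ in large markets of $\gamma$-selective agents with $\delta$-dichotomous preferences. Then
\[
\rho\le1-\frac{1-\delta}{2-\delta}\cdot\frac{\delta}{2\delta+3\gamma}.
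\]
If the ratio holds without any selectivity assumption, then $\rho\le\frac{3-\delta}{4-2\delta}$.
\end{thm}

\begin{proof}
Let $K=\lfloor1/(2\gamma)\rfloor$. Then $K\ge2$ and $2\gamma\le1/K\le3\gamma$. Apply Lemma~\ref{lem:types} with $T=\{0,1,\ldots,K\}$, $p_0=\frac12$ and $p_1=\dots=p_K=\frac1{2K}$. Every type has value $1$ for $C_0$. Type $0$ likes nothing else. Type $t\ge1$ has value $0$ for $C_{t+1}$, where $K+1$ means $1$, and value $\lambda$ for the other classes among $C_1,\ldots,C_K$. All agents are $\gamma$-selective, and $v_t(t)=\lambda$ for $t\ge1$.

Let $z=1-x_{0,0}$ and $\bar u=\frac1K\sum_{t=1}^Ku_t$. By (b) we have $\frac1K\sum_{t=1}^Kx_{t,0}\le z$. By (a) we have $u_t\le\lambda+\delta x_{t,0}$, and so $\bar u\le\lambda+\delta z$.

The mechanism is perfect, so $\sum_{k=1}^Kx_{0,k}=z$. Hence (c) with $t'=0$ gives $u_t\ge1-z+\lambda(z-x_{0,t+1})$ for $t\ge1$. Averaging over $t$ yields $\bar u\ge1-\delta z-\lambda z/K$. The two bounds on $\bar u$ imply
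\[
z\ge\frac{\delta}{2\delta+\lambda/K}\ge\frac\delta{2\delta+3\gamma}.
\]
By (d), $\rho(1+\lambda)\le1-z+\bar u\le1+\lambda-\lambda z$, which gives the first claim. The second follows by letting $\gamma\to0$.
\end{proof}

\begin{cor}
Consider perfect mechanisms that are truthful in expectation, in large markets of $\gamma$-selective agents with $\delta$-dichotomous preferences, and let $\delta\to0$. For fixed $\gamma\in(0,\frac12]$, the best ratio is $1-\Theta(\sqrt\delta)$. If $\gamma\in(0,\frac12]$ varies with $\delta$, the best ratio tends to $1$ if and only if $\delta/\gamma\to0$.
\end{cor}

\begin{proof}
The first claim follows from Theorems~\ref{thm:sqrt} and~\ref{thm:reserve}. If $\delta/\gamma\to0$, Theorem~\ref{thm:reserve} shows that the ratio tends to $1$. Otherwise $\gamma=O(\delta)$ along a subsequence, and there Theorem~\ref{thm:perfect} bounds the ratio away from $1$.
\end{proof}

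\section{$\delta$-dichotomous preferences and RSD}\label{sec:rsd}

Mechanism RSD* considers the agents in uniformly random order. An agent who likes some remaining item picks his favorite, with ties broken by a ranking of the items chosen in advance. The other agents wait, and at the end they are matched uniformly at random to the items left over. The mechanism is perfect and symmetric. It is universally truthful, because any report gives the agent an item that was available at his turn, and the true report gives him a best one.

Let
\[
F(z)=1-e^{-z}+\lambda(e^{-z}-e^{-1})-z.
\]
This function is strictly decreasing on $[0,1]$, with $F(0)>0>F(1)$. Its root is the number $r=r(\delta)$ of equation~\eqref{eq:r}.

\begin{thm}\label{thm:rsd}
For $\delta$-dichotomous preferences, RSD* has expected welfare at least $\min\{1-\delta,r(\delta)\}\cdot\nu(\opt)$.
\end{thm}

\begin{proof}
Let $c=\min\{\lambda,r\}$. Put $w(t)=1$ for $t\le c$ and $w(t)=\lambda$ for $t>c$, and define on $[0,1]$
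\[
g(t)=\int_t^1e^{t-z}w(z)\,dz,\qquad\beta(t)=\min\{c,g(t)\}.
\]
Since $w$ is nonincreasing, we have $g\le w$, and so $g'=g-w\le0$ away from $t=c$. Thus $\beta$ is nonincreasing, with $\beta(1)=0$. Also $g(0)=F(c)+c\ge c$.

Fix the ranking of the items, and generate the order of the agents by independent uniform times $t_a\in[0,1]$. When agent $a$ picks item $j$, we credit $\beta(t_a)$ to $j$ and $v_a(j)-\beta(t_a)\ge\lambda-c\ge0$ to $a$. The total credit is at most the welfare. So it suffices to show that each pair $(a,i)$ of $\opt$ with value $v=v_a(i)\ge\lambda$ has expected credit at least $cv$.

Fix the times of all other agents. Let $\theta$ be the time at which $i$ is picked in the run without $a$, and let $\theta=1$ if it is never picked. At every moment, the set of items available in the run with $a$ is contained in the set available in the run without $a$. Indeed, when another agent picks an item from the larger set, either this item is already missing from the smaller set or he picks it there too. Hence $i$ has credit at least $\beta(\theta)$ for every $t_a$. If $t_a<\theta$, then $i$ is available at the turn of $a$, so $a$ has credit at least $v-\beta(t_a)$.

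If $\beta(\theta)=c$, we are done. Otherwise $\beta(\theta)=g(\theta)$, and the expected credit of the pair is at least
\[
\theta v-\int_0^\theta g(t)\,dt+g(\theta)=\theta v+g(0)-\int_0^\theta w(t)\,dt\ge\theta v+c-\int_0^\theta w(t)\,dt.
\]
The last expression equals $cv+(c-\theta)(1-v)$ if $\theta\le c$, and $cv+(\theta-c)(v-\lambda)$ if $\theta>c$. Both are at least $cv$.
\end{proof}

Both terms of the minimum are tight. The first part of the next theorem adapts the hard instance of~\cite{ASZ}, with their small value raised to $\lambda$.

\begin{thm}\label{thm:exact}
Suppose that a mechanism, perfect or not, has ratio $\rho$ in large markets with $\delta$-dichotomous preferences. If it is truthful in expectation, then $\rho\le1-\delta$. If it is universally truthful, then also $\rho\le r(\delta)$.
\end{thm}

\begin{proof}
For the first claim apply Lemma~\ref{lem:types} with $T=\{1,2\}$, $p_1=p$, $p_2=1-p$, $v_1=(1,0)$ and $v_2=(\lambda,0)$. By (c) we have $x_{2,1}\ge x_{1,1}$, so (b) gives $x_{1,1}\le p$. By (d) and (b),
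\[
\rho p\le\lambda\big(px_{1,1}+(1-p)x_{2,1}\big)+\delta px_{1,1}\le\lambda p+\delta p^2.
\]
Dividing by $p$ and letting $p\to0$ gives $\rho\le\lambda$.

For the second claim let $\theta(z)=\min\{1,-\ln(1-z)\}$, with $\theta(1)=1$. Put $w(z)=1$ for $z\le r$ and $w(z)=\lambda$ for $z>r$. Take $T=\{1,\ldots,L\}$ with all $p_t=1/L$, and let $w_t=w(\theta(t/L))$. Since $\delta>0$, we can choose values $v_t(1)>\dots>v_t(t)$ in $[\lambda,1]$, all within $1/L$ of $w_t$. Let $v_t(k)=0$ for $k>t$.

If $k\le\min\{t,t'\}$, then $C_1,\ldots,C_k$ are the $k$ best classes for both types $t$ and $t'$. Applying (e) in both directions gives $\sum_{j\le k}x_{t,j}=\sum_{j\le k}x_{t',j}$. Thus $x_{t,k}$ is the same for all $t\ge k$, and by (b) it is at most $1/(L-k+1)$. Together with (a) this gives $\sum_{k\le t}x_{t,k}\le\theta(t/L)$. So (d) implies
\[
\rho\sum_{t=1}^L\Big(w_t-\frac1L\Big)\le\sum_{t=1}^L\Big(w_t+\frac1L\Big)\theta(t/L).
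\]
Dividing by $L$ and letting $L\to\infty$, we get $\rho\,\E[w(\Theta)]\le\E[w(\Theta)\Theta]$, where $\Theta=\theta(U)$ for a uniform $U\in[0,1]$. Since $\Theta>z$ with probability $e^{-z}$ for $0\le z<1$,
\[
\E[w(\Theta)(\Theta-r)]=\lambda\int_r^1e^{-z}\,dz-\int_0^r(1-e^{-z})\,dz=F(r)=0.
\]
Hence $\rho\le r$.
\end{proof}

\begin{cor}
For $0.474\le\delta<1$, the best ratio of a mechanism that is truthful in expectation for $\delta$-dichotomous preferences is exactly $1-\delta$, whether or not the matching must be perfect. RSD* attains it.
\end{cor}

\begin{proof}
By Theorems~\ref{thm:rsd} and~\ref{thm:exact} it suffices to check that $\lambda\le r$, that is, $F(\lambda)\ge0$. This is equivalent to $(1-\lambda)(1-e^{-\lambda})/\lambda\ge1/e$. The left side decreases in $\lambda$, and at $\lambda=0.526$ it exceeds $0.368>1/e$.
\end{proof}

\section{Open questions}

We have determined the order of the loss for small $\delta$, but not its leading constant. With partial matchings the best ratio lies between $1-\sqrt{2\delta}$ and $1-\sqrt{\delta/8}+\delta$. LEVELS discards the probability that agents pay, and a better mechanism might pass some of it on to other agents.

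A larger gap remains for perfect mechanisms that are truthful in expectation when agents need not be selective. As $\delta\to0$, Theorems~\ref{thm:rsd} and~\ref{thm:perfect} place the best ratio between $1-1/e-o(1)$ and $3/4+o(1)$. We do not know whether $3/4$ can be reached.

\begin{thebibliography}{99}

\bibitem{ACGH} R.~Abebe, R.~Cole, V.~Gkatzelis, J.~D.~Hartline. A truthful cardinal mechanism for one-sided matching. SODA 2020. arXiv:1903.07797.

\bibitem{ASZ} M.~Adamczyk, P.~Sankowski, Q.~Zhang. Efficiency of truthful and symmetric mechanisms in one-sided matching. SAGT 2014. arXiv:1407.3957.

\bibitem{AB} E.~M.~Azevedo, E.~Budish. Strategy-proofness in the large. {\em Review of Economic Studies} 86(1), 2019.

\bibitem{BEF} M.~Babaioff, T.~Ezra, U.~Feige. Fair and truthful mechanisms for dichotomous valuations. AAAI 2021. arXiv:2002.10704.

\bibitem{BM04} A.~Bogomolnaia, H.~Moulin. Random matching under dichotomous preferences. {\em Econometrica} 72(1), 2004.

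\bibitem{BM15} A.~Bogomolnaia, H.~Moulin. Size versus fairness in the assignment problem. {\em Games and Economic Behavior} 90, 2015.

\bibitem{CGG} R.~Cole, V.~Gkatzelis, G.~Goel. Mechanism design for fair division: allocating divisible items without payments. EC 2013. arXiv:1212.1522.

\bibitem{DJK} N.~R.~Devanur, K.~Jain, R.~D.~Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. SODA 2013.

\bibitem{HR} J.~D.~Hartline, T.~Roughgarden. Optimal mechanism design and money burning. STOC 2008.

\bibitem{HM} J.~W.~Hatfield, P.~R.~Milgrom. Matching with contracts. {\em American Economic Review} 95(4), 2005.

\bibitem{KVV} R.~M.~Karp, U.~V.~Vazirani, V.~V.~Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.

\bibitem{Kav} T.~Kavitha. A size-popularity tradeoff in the stable marriage problem. {\em SIAM Journal on Computing} 43(1), 2014.

\bibitem{Kir} Z.~Kir\'aly. Better and simpler approximation algorithms for the stable marriage problem. {\em Algorithmica} 60(1), 2011.

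\bibitem{KMRZ} P.~Krysta, D.~Manlove, B.~Rastegari, J.~Zhang. Size versus truthfulness in the House Allocation problem. {\em Algorithmica} 81(9), 2019. arXiv:1404.5245.

\end{thebibliography}

\end{document}
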